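# Chaos is a Certificate: Optimal Generalization Bounds for Contrastive Learning via the Confusion Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation overlap theory explains contrastive learning through the views shared by different samples of a class. It leaves open how much overlap a finite training set needs, and its label-free metric, the Average Confusion Ratio (ACR), has been supported by experiments rather than theorems. We show that this metric answers the question. Let $\iota$ be the probability that a view is traced back to its source among the training samples, which equals $1-\mathrm{ACR}$ in the limit of many views. For every data distribution and augmentation, and simultaneously for **all encoders in all dimensions**, the training and population alignment losses agree up to a factor $1\pm\eta$ and an additive error $O_\eta(\iota)$. The InfoNCE loss generalizes uniformly if and only if $\iota\to0$. With an intra-class spectral gap $\gamma$, aligned encoders have intra-class variance $O(\iota/\gamma)$. We also show that a training graph with $D$ overlaps per sample inherits the population Poincaré inequality up to an error $O(1/(\gamma D))$. Both rates are optimal. On high-dimensional random augmentation graphs, these results give a sharp threshold for InfoNCE at twice the radius where each class forms a giant component.

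## 1 Introduction

Contrastive learning is trained to tell samples apart, yet its features separate classes. Wang et al. (2022) explain this by *augmentation overlap*. Strong augmentations make different samples of a class produce common views, and aligning positive pairs draws the class together along a ladder of such views. Their guarantee assumes that each class is connected in the training graph and that the InfoNCE minimizer aligns positive pairs perfectly. They also propose to measure overlap by ACR, the frequency with which the nearest neighbor of a view comes from another sample.

This leaves three questions. When does a finite sample contain the ladder? When does InfoNCE use it in a way that transfers to unseen data? And what does a measured ACR guarantee? Standard generalization bounds depend on the complexity of the encoder class, so they cannot isolate what overlap contributes.

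We answer these questions with no restriction on the encoder. The starting point is that, with many views, $N(1-\mathrm{ACR})$ is the trace of the augmentation operator of the $N$ training samples. A small trace means that the operator has few large eigenvalues. We prove that the alignment loss then generalizes as if the class of all encoders had only $N(1-\mathrm{ACR})$ parameters. Our contributions are as follows.

- We prove a generalization bound for all encoders whose only complexity term is $1-\mathrm{ACR}$. It has the optimal rate and no logarithmic factor. We also prove that high confusion is necessary for uniform generalization, for every distribution.
- We derive downstream guarantees for empirical InfoNCE minimizers, assuming neither perfect alignment nor connectivity of the training graph.
- We show that order $1/\gamma$ overlaps per sample suffice to form the ladder, in any dimension, and that this many can be necessary.
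- We locate the required augmentation strength where the information in a view equals $\log N$, and compute the thresholds on random augmentation graphs.

## 2 Related Work

**Augmentation Overlap.** Arora et al. (2019) assume that positive samples are independent given the class. Wang et al. (2022) replace this by connectivity. Zhang et al. (2025) extend that theory to weak alignment and to spectral properties of the training graph. HaoChen et al. (2021) analyze a spectral loss on the population graph. Saunshi et al. (2022) show that encoder-agnostic guarantees are vacuous when augmentations are nearly disjoint. We quantify the whole range between disjoint and heavily overlapping augmentations.

**Generalization of Pretraining.** The finite-sample bounds of Arora et al. (2019), HaoChen et al. (2021) and Li et al. (2026) depend on the complexity of the encoder class. Closest to us are Zhai et al. (2024), who replace it by an *augmentation complexity* $\kappa^2$, one plus the worst-case $\chi^2$-divergence of a sample's views from the marginal. Their pretraining bound concerns the top empirical eigenfunctions. Its order is $\kappa^2/\sqrt N$, multiplied by the output dimension and by inverse eigenvalues. Our error term is at most $O(\kappa^2/N)$, can be small when $\kappa=\infty$, and covers all encoders at once.

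**Sampling from Graphs.** Barak et al. (2011) show that vertex sampling to degree $\mathrm{poly}(1/\varepsilon)$ preserves cut and semidefinite values up to an additive $\varepsilon$. Like them, we extend functions from the sample through sampled neighbors. We obtain the optimal error $1/D$ for the Poincaré inequality. Divol (2026) transfers such inequalities to samples from doubling spaces at logarithmic degree. Krivelevich (2016) and Diskin et al. (2026) find the exact site percolation threshold under pseudo-randomness or additional local hypotheses. We assume only a spectral gap, and work up to absolute constants.

## 3 Limitations of Connectivity

We first fix notation. A natural sample $x\sim P$ has views $v$ with density $k_x$ on a standard Borel space. The training samples $x_1,\dots,x_N$ are i.i.d. We write $k_i=k_{x_i}$, $\pi=\mathbb E k_x$ and $\hat\pi=\frac1N\sum_i k_i$. A positive pair $(v,v^+)$ consists of two independent views of one sample. The letters $c,C$ denote positive constants that depend only on their subscripts.

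**Contrastive Pretraining.** Let $\mathcal F$ contain all measurable maps from views to the unit ball of $\mathbb R^m$, for all $m$. Define
$$\bar f(x)=\int k_xf,\qquad \sigma_x^2(f)=\int k_x\|f-\bar f(x)\|^2 .$$
The population and training alignment losses are
$$\mathcal A(f)=\mathbb E\,\sigma_x^2(f)=\tfrac12\mathbb E\|f(v)-f(v^+)\|^2,\qquad \hat{\mathcal A}(f)=\frac1N\sum_i\sigma^2_{x_i}(f).$$
For unit-norm $f$ and inverse temperature $\beta>0$, the InfoNCE loss is
$$\mathcal L(f)=-\beta\,\mathbb E f(v)^\top f(v^+)+\mathbb E_{v\sim\pi}\log\mathbb E_{v'\sim\pi}e^{\beta f(v)^\top f(v')}.$$
The training loss $\hat{\mathcal L}$ replaces $P$ by the empirical distribution, so training uses fresh views of fixed samples.

A *$\xi$-minimizer* is an encoder within $\xi$ of the infimum of $\hat{\mathcal L}$ over unit-norm encoders of dimension $m$. Averaging over $M$ independent negatives inside the logarithm changes the loss by at most $C_\beta/M$, by a second-order Taylor expansion. Finite $M$ can therefore be absorbed in $\xi$.

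**Linear Evaluation.** Views have labels $y(v)\in\{1,\dots,K\}$, with $K\ge2$. Put $\mu_k=\mathbb E[f(v)\mid y=k]$ and $\mathrm{Var}(f\mid y)=\mathbb E\|f(v)-\mu_{y(v)}\|^2$. Let $\mathrm{err}(f)$ be the population error of the mean classifier $\arg\max_k f(v)^\top\mu_k$.

**Identification Rate.** Given a training view, the posterior probability that it came from $x_i$ is $p_i=k_i/\sum_jk_j$, with $0/0=0$. Define
$$\hat\iota=\frac1N\sum_i\int k_ip_i=\int\hat\pi\sum_ip_i^2,\qquad \iota_N=\mathbb E\,\hat\iota .$$
Since $\iota_N=\mathbb E\int k_1^2/\sum_jk_j$, it is nonincreasing in $N$. Section 5.1 shows that $1-\hat\iota$ is the many-view limit of ACR.

When confusion is low, InfoNCE spreads out the training features regardless of connectivity.

**Proposition 3.1 (Low Confusion Gives Uninformative Features).** *For every $\xi$-minimizer of dimension $m$, every linear probe with weights $\|\theta_k\|\le B$ has cross-entropy loss on the training views at least*
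$$\log K-C_\beta B\sqrt K\,\big(1-\hat\iota+m^{-1}+N^{-1}+\xi\big)^{1/4}.$$

All proofs are in Appendix A. In Section 5.2, this bound tends to the chance level $\log K$ in an example where labels are consistent and every class has graph diameter at most two. A guarantee must therefore account for the amount of overlap.

## 4 A Generalization Theory of Augmentation Overlap

### 4.1 Gap Between Training and Population Losses

Our main result makes no assumption on the data or the augmentation.

**Theorem 4.1 (Confusion Controls All Encoders).** *For every $\eta\in(0,1)$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big(|\hat{\mathcal A}(f)-\mathcal A(f)|-\eta\,\mathcal A(f)\Big)\le C_\eta\,\iota_N .$$
*Moreover, for every $t>0$, the supremum is at most $C_\eta(\iota_N+t/N)$ with probability at least $1-e^{-t}$.*

The condition $\iota_N\to0$ is also necessary, and this holds for every problem rather than only in the worst case.

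**Theorem 4.2 (Characterization of Uniform Generalization).** *Fix $\beta$. Along any sequence of distributions and augmentations with $N\to\infty$,*
$$\mathbb E\sup_{f\in\mathcal F,\ \|f\|\equiv1}|\hat{\mathcal L}(f)-\mathcal L(f)|\to0\quad\Longleftrightarrow\quad\iota_N\to0 .$$

### 4.2 Downstream Guarantees with an Intra-class Spectral Gap

To relate alignment to labels, we need an assumption on the population only.

**Assumption 4.3 (Population Overlap).** *Each class has $\pi$-mass $1/K$, and $\mathbb P(y(v)\ne y(v^+))\le\alpha$. For some $\gamma\in(0,1]$, we have $\gamma\,\mathrm{Var}(f\mid y)\le\mathcal A(f)$ for all $f\in\mathcal F$.*

Label consistency is the case $\alpha=0$. In that case $\gamma$ is a lower bound on the intra-class spectral gap, and conditional independence gives $\gamma=1$. Define
$$q=\frac{e^{\beta K/(K-1)}-1}{e^{\beta K/(K-1)}+K-1}.$$
For the loss of Wang et al. (2022), $\beta=1$ and $q\sim(e-1)/K$ as $K$ grows.

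**Theorem 4.4 (Downstream Guarantees).** *Suppose that Assumption 4.3 holds.*

*(a) With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*
$$\mathrm{Var}(f\mid y)\le\frac{2\hat{\mathcal A}(f)+C(\iota_N+t/N)}{\gamma}.$$

*(b) Let $m\ge K-1$ and $q\le(1-2\eta)\gamma$ for some $\eta>0$. Then, with the supremum over all $\xi$-minimizers,*
$$\mathbb E\sup_f\Big(\gamma\,\mathrm{Var}(f\mid y)+\frac{\mathrm{err}(f)}K\Big)\le C_{\beta,\eta}\,(\iota_N+\alpha+\xi).$$

Part (a) controls the variance term on which the bounds of Wang et al. (2022) depend, and does so on unseen data. Part (b) derives clustering from the InfoNCE objective itself. The condition $\gamma>q$ says that alignment outweighs the repulsion within a class. Lee et al. (2025) find a related threshold for supervised contrastive losses. For $\gamma\le q$ we make no claim about the accuracy of minimizers.

### 4.3 How Many Overlaps Make a Ladder?

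A ladder can exist even when nearly every view identifies its source. To see this, fix one class, let $P$ be its distribution, and draw $n$ i.i.d. samples. Let $w(x,x')\ge0$ be a symmetric weight with $\int w(x,\cdot)\,dP=1$ for all $x$. Suppose that it has spectral gap at least $\gamma\in(0,1]$:
$$\tfrac12\,\mathbb E\,w(x,x')\big(g(x)-g(x')\big)^2\ge\gamma\,\mathrm{Var}(g)\qquad\text{for all bounded }g,$$
where $x,x'\sim P$ are independent. Define the *effective degree* $D=n/\mathbb E\,w(x,x')^2$. For a regular unweighted graph of edge density $p$, this is $np$.

**Theorem 4.5 (The Ladder Survives Sampling).** *For vectors $a_1,\dots,a_n$ in the unit ball of any Euclidean space, put*
$$\hat V(a)=\frac1{2n^2}\sum_{i,j}\|a_i-a_j\|^2,\qquad \hat E(a)=\frac1{2n^2}\sum_{i\ne j}w(x_i,x_j)\|a_i-a_j\|^2 .$$
*Then*
$$\mathbb E\sup_a\big(\gamma\hat V(a)-C\hat E(a)\big)\le C/D .$$

This has three consequences.

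1. Assign orthonormal vectors to the connected components. The theorem shows that the largest component misses an expected fraction at most $C/(\gamma D)$ of the samples.
2. Suppose that $w$ is supported on overlapping pairs and that positive pairs are aligned within distance $\varepsilon$. Then $a_i=\bar f(x_i)$ changes by at most $2\varepsilon$ along edges, so $\mathbb E\hat V(a)\le C(\varepsilon^2+1/D)/\gamma$. Unlike the diameter bound of Wang et al. (2022), this does not need a connected graph.
3. Every augmentation has the canonical weight $w(x,x')=\int k_xk_{x'}/\pi$, with $\pi$ the view marginal of the class. Its nonzero eigenvalues $\lambda_j$ are those of the positive-pair operator. Hence order $\sum_j\lambda_j^2/\gamma$ samples form a ladder. The sum equals one plus the $\chi^2$-information between two views, which gives a sample-complexity meaning to the InfoMin principle (Tian et al., 2020).

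The dependence on $\iota_N$, $D$ and $\gamma$ in Theorems 4.1, 4.4(a) and 4.5 is optimal.

**Theorem 4.6 (Matching Lower Bounds).** *Let $0<\gamma\le1/4$, $0<\iota\le1$ and $N\ge\max(4/\iota,1/\gamma)$. Put $\Delta=c\min(1,\iota/\gamma)$. There is a family of problems satisfying Assumption 4.3, with $K=2$, $\alpha=0$ and $\iota_N\le\iota$, such that:*

*(a) In each problem, some sample-dependent encoder has $\hat{\mathcal A}(f)=0$ and $\mathbb E\,\mathrm{Var}(f\mid y)\ge\Delta$. Hence $\mathbb E\mathcal A(f)\ge\gamma\Delta$.*

*(b) With $N$ samples from one class and the canonical weight, $D\ge1/\iota$, and some sample-dependent $a$ has $\hat E(a)=0$ and $\mathbb E\hat V(a)\ge\Delta$.*

*(c) Every learner given $k_1,\dots,k_N$ and $\lfloor\gamma N\rfloor$ independent labeled views has expected error at least $\Delta$ on some problem of the family.*

## 5 Quantifying the Required Augmentation Strength

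### 5.1 The Confusion Ratio as a Certificate

Fix the training set and suppose that views are Euclidean vectors. Draw views independently, each from a uniformly chosen training sample. ACR with one neighbor is the leave-one-out nearest-neighbor error for predicting the source of a view. (Wang et al. draw equally many views per sample; we use the i.i.d. version.)

For any distribution with class posteriors $p_i$, the expected nearest-neighbor error converges to $1-\mathbb E\sum_ip_i^2$, with ties broken by index (Cover and Hart, 1967; Devroye, 1981). Thus, as the number of views grows,
$$\mathbb E[\mathrm{ACR}\mid x_1,\dots,x_N]\longrightarrow1-\hat\iota .$$
The limit is the same in the feature space of any injective encoder. For a fixed non-injective encoder $\phi$, our theorems apply with $\phi(v)$ as the view, and cover all heads on top of $\phi$.

**Proposition 5.1 (Measuring and Computing the Rate).** *Let $\ell=k_x(v)/\pi(v)$ with $x\sim P$ and $v\sim k_x$. Then*
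$$\mathrm{Var}(\hat\iota)\le\frac{3\iota_N}N,\qquad \tfrac12\,\mathbb E\min(1,\ell/N)\le\iota_N\le10\,\mathbb E\min(1,\ell/N).$$

By Chebyshev's inequality, $\iota_N\le\max\{2\hat\iota,\,12/(N\delta)\}$ with probability at least $1-\delta$. So the complexity term in our bounds can be evaluated on the training set, without labels.

The second estimate shows that $\iota_N\to0$ exactly when $\log N-\log\ell\to\infty$ in probability. Here $\log\ell$ is the information that a view carries about its source. This is the threshold of soft covering (Wyner, 1975; Han and Verdú, 1993), which concerns the marginal law of one view. Theorem 4.2 shows that it also governs a loss on pairs of views. Since $\mathbb E\ell\le\kappa^2$, we also obtain the comparison in Section 2.

### 5.2 Sharp Thresholds on Random Augmentation Graphs

We consider a high-dimensional version of the random graph model of Wang et al. (2022). Each of $K$ equally likely classes is uniform on its own copy of $\mathbb S^d$. A view is uniform on the cap of angular radius $r\in(0,\pi/2)$ around its sample, and two samples are adjacent if their caps overlap.

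**Theorem 5.2 (Three Regimes).** *Fix $K,\beta,r$ and $r_*\in(0,\pi/2)$ with $\sin^2r_*>q$. Let $N=\lceil(\sin r_*)^{-d}\rceil$, and let $d\to\infty$, $m\to\infty$ and $\xi\to0$. The following hold in probability.*

*(a) **No ladder.** If $r<r_*/2$, all but a vanishing fraction of the samples are isolated.*

*(b) **Unused ladder.** If $r_*/2<r<r_*$, one component contains all but a vanishing fraction of each class. If also $r>\pi/4$, each class is connected with diameter at most two. Yet on every $\xi$-minimizer, all probes of bounded norm have training cross-entropy at least $\log K-o(1)$.*

*(c) **Successful learning.** If $r>r_*$, every $\xi$-minimizer has vanishing intra-class variance and population error.*

## 6 Conclusion

We have shown that the confusion ratio governs the generalization of contrastive learning with unrestricted encoders. A ladder is guaranteed once each sample overlaps a large multiple of $1/\gamma$ others. Alignment transfers to unseen data once $1-\mathrm{ACR}$ is a small multiple of $\gamma$. Both conditions are optimal up to constants.

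The certificate uses the many-view limit of ACR, which can differ from its value with few views. For standard image augmentations, the source of a raw view can be identified almost perfectly (Saunshi et al., 2022). In that regime Theorem 4.2 rules out any uniform bound over all encoders, and confusion has to be measured after a fixed feature map that discards information.

## A Deferred Proofs

Suprema over $\mathcal F$ can be restricted to countable $L^1(\pi)$-dense families, so they are measurable. The supremum over minimizers is bounded below by zero and above by a measurable variable, and may be read as an outer expectation. The symbol $\circ$ denotes the coordinatewise product.

### A.1 Three Tools

**Concentration** (Ledoux and Talagrand, 1991, Theorem 4.7). Let $F=\|\sum_i\epsilon_iz_i\|$ for independent random signs $\epsilon_i$ and vectors $z_i$ in a Hilbert space. If the map $a\mapsto\sum_ia_iz_i$ has norm at most $L$, then
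$$\mathbb P\big(F>\sqrt{2\,\mathbb EF^2}+t\big)\le4e^{-t^2/(8L^2)}.\tag{1}$$
Here we have bounded the median of $F$ by $\sqrt{2\,\mathbb EF^2}$.

**Lemma A.1 (Covering).** *Let $\mathcal K$ be a bounded symmetric convex subset of a Hilbert space, $\Pi$ an orthogonal projection of rank at most $d$, and $\delta\in(0,1)$. There is a set $\mathcal N\subset\mathcal K$ of size at most $(3/\delta)^d$ such that every $f\in\mathcal K$ can be written as*
$$f=f_0+\delta f'+e,\qquad f_0\in\mathcal N,\quad f'\in\mathcal K,\quad\Pi e=0 .$$

*Proof.* The set $\Pi\mathcal K$ defines a norm on its span. A maximal subset with pairwise distances at least $\delta$ has at most $(1+2/\delta)^d$ points, by volume comparison. Every point of $\Pi\mathcal K$ is at distance less than $\delta$ from it. Take preimages in $\mathcal K$. ∎

**Reduction to scalars.** We use the random features of Rahimi and Recht (2007). Let $\varphi(z)=\cos(\sqrt\eta\,g^\top z+\omega)$, with $g$ standard Gaussian and $\omega$ uniform on $[0,2\pi]$. Then $\mathbb E(\varphi(z)-\varphi(z'))^2=1-e^{-\eta\|z-z'\|^2/2}$. For $z,z'$ in the unit ball, this gives
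$$(1-\eta)\|z-z'\|^2\le\frac2\eta\,\mathbb E\big(\varphi(z)-\varphi(z')\big)^2\le\|z-z'\|^2.\tag{2}$$

### A.2 Proof of Theorem 4.1

**Lemma A.2.** *Fix samples $x_1,\dots,x_{2N}$, and put $k=\sum_ik_i$ and $h=\sum_i\int k_i^2/k$. Let $\epsilon_1,\dots,\epsilon_N$ be independent signs and let $\epsilon_{N+i}=-\epsilon_i$. For scalar $f$, put $\mathcal E(f)=\sum_i\sigma_{x_i}^2(f)$ and $\Gamma(f)=\sum_i\epsilon_i\sigma_{x_i}^2(f)$. Then*
$$\mathbb E\sup_{|f|\le1}\big(|\Gamma(f)|-\eta\,\mathcal E(f)\big)\le C_\eta h .$$

*Proof.* **Step 1: the operator.** Define $T:L^2(k)\to\mathbb R^{2N}$ by $(Tf)_i=\int k_if$. Its adjoint is $T^*a=\sum_ia_ik_i/k$. We have
$$\|T\|\le1,\qquad\operatorname{tr}T^*T=h\ge1,\qquad\mathcal E(f)=\|f\|^2-\|Tf\|^2 .$$
Set $\delta=\eta/24$, and let $\Pi$ project onto the eigenvectors of $T^*T$ with eigenvalue above $\delta^2$. Its rank is at most $h/\delta^2$. If $\Pi e=0$, then $\|Te\|\le\delta\|e\|$. Also, $\|(I-\Pi)f\|^2\le\mathcal E(f)/(1-\delta^2)$.

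**Step 2: reduction to a net.** Fix $\rho>0$ and apply Lemma A.1 to $\mathcal K=\{|f|\le1,\ \mathcal E(f)\le\rho^2\}$. In the decomposition $f=f_0+\delta f'+e$, we have $e=(I-\Pi)(f-f_0-\delta f')$, so $\|e\|\le3\rho$. Pointwise, $|2f_0+e|=|f_0+f-\delta f'|\le3$.

The bilinear form of $\Gamma$ is
$$\Gamma(f,g)=\sum_i\epsilon_i\,\mathrm{Cov}_{k_i}(f,g)=\langle T^*\epsilon,fg\rangle-\sum_i\epsilon_i(Tf)_i(Tg)_i .$$
By Cauchy–Schwarz, $|\Gamma(f,g)|^2\le\mathcal E(f)\mathcal E(g)$. Since $f_0+e=f-\delta f'$, it follows that $|\Gamma(f)-\Gamma(f_0+e)|\le3\delta\rho^2$. Expanding gives
$$\Gamma(f_0+e)=\Gamma(f_0)+\langle T^*\epsilon,(2f_0+e)e\rangle-2\langle T^*(\epsilon\circ Tf_0),e\rangle-\sum_i\epsilon_i(Te)_i^2 .$$
Therefore
$$|\Gamma(f)|\le|\Gamma(f_0)|+9\rho\|T^*\epsilon\|+6\rho\|T^*(\epsilon\circ Tf_0)\|+(3\delta+9\delta^2)\rho^2.\tag{3}$$
The right side no longer involves the infinite-dimensional remainder $e$.

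**Step 3: the union bound.** Assume $\rho^2\ge\rho_0^2:=128\,\delta^{-4}\log(3/\delta)\,h$. For fixed $a\in[-1,1]^{2N}$, the variable $F=\|T^*(\epsilon\circ a)\|$ has $\mathbb EF^2\le2h$, and (1) applies with $L=\sqrt2$. Hence $\mathbb P(F>\delta\rho)\le4e^{-\delta^2\rho^2/64}$.

Since $\sum_i\sigma_{x_i}^4(f_0)\le\rho^2$, Hoeffding's inequality gives $\mathbb P(|\Gamma(f_0)|>\delta\rho^2)\le2e^{-\delta^2\rho^2/2}$.

Apply these bounds with $a=\mathbf 1$, with $a=Tf_0$, and to $\Gamma(f_0)$, for all $f_0\in\mathcal N$. The total failure probability is at most
$$10\,(3/\delta)^{h/\delta^2}e^{-\delta^2\rho^2/64}\le10\,e^{-\delta^2\rho^2/128}.$$
Outside this event, (3) gives $|\Gamma|\le24\delta\rho^2=\eta\rho^2$ on $\mathcal K$.

If $|f|\le1$ and $\mathcal E(f)>\rho^2$, then $\rho f/\sqrt{\mathcal E(f)}\in\mathcal K$. Thus $|\Gamma(f)|\le\eta\max(\mathcal E(f),\rho^2)$ for all $|f|\le1$, and the supremum in the lemma is at most $\eta\rho^2$. Integrating the tail bounds its mean by $\eta\rho_0^2+1280\eta/\delta^2\le C_\eta h$. ∎

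*Proof of the theorem.* Let $\hat{\mathcal A}'$ be the alignment loss on an independent sample of size $N$. Jensen's inequality and random swaps of $x_i$ with $x_{N+i}$ give
$$\mathbb E\sup_{|f|\le1}\big(|\hat{\mathcal A}-\mathcal A|-\eta(\hat{\mathcal A}+\mathcal A)\big)\le\mathbb E\sup_{|f|\le1}\big(|\hat{\mathcal A}-\hat{\mathcal A}'|-\eta(\hat{\mathcal A}+\hat{\mathcal A}')\big)\le\frac{C_\eta\,\mathbb Eh}N .$$
Here $\mathbb Eh=2N\iota_{2N}\le2N\iota_N$. Let $R$ denote the supremum on the left.

For $f\in\mathcal F$, apply this scalar bound to $\varphi(f)$ and average using (2). This yields
$$|\hat{\mathcal A}(f)-\mathcal A(f)|\le2\eta\big(\hat{\mathcal A}(f)+\mathcal A(f)\big)+2R/\eta .$$
Use $\hat{\mathcal A}+\mathcal A\le2\mathcal A+|\hat{\mathcal A}-\mathcal A|$ and replace $\eta$ by $\eta/8$. This proves the bound in expectation.

For the tail bound, we localize as in Bartlett et al. (2005). Let $Z_r=\sup_{\mathcal A(f)\le r}|\hat{\mathcal A}(f)-\mathcal A(f)|$. The functions $x\mapsto\sigma_x^2(f)$ in this supremum lie in $[0,1]$ and have variance at most $r$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,
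$$Z_r\le2\,\mathbb EZ_r+\sqrt{2rt/N}+2t/N .$$
The first part gives $\mathbb EZ_r\le\eta r/8+C_\eta\iota_N$. Choosing $r=C'_\eta(\iota_N+t/N)$ with $C'_\eta$ large gives $Z_r\le\eta r$. Rescaling $f$ as above gives $|\hat{\mathcal A}(f)-\mathcal A(f)|\le\eta\max(\mathcal A(f),r)$ for all $f$. ∎

### A.3 Two Estimates for the Uniformity Term

For a symmetric kernel $G$ with $|G|\le1$ and a probability measure $\nu$, put
$$U_\nu(G)=\int\log\int e^{\beta(G(v,v')-1)}\,d\nu(v')\,d\nu(v).$$
With $G_f(v,v')=f(v)^\top f(v')$, we have $\mathcal L(f)=\beta\mathcal A(f)+U_\pi(G_f)$ and $\hat{\mathcal L}(f)=\beta\hat{\mathcal A}(f)+U_{\hat\pi}(G_f)$. Write $\|\cdot\|_\nu$ for the $L^2(\nu\otimes\nu)$ norm.

**Lemma A.3.** *Let $G,G_0$ be two such kernels, and let $X=G-G_0$.*

*(i) Let $Q$ draw $v\sim\nu$, and then $v'$ with density proportional to $e^{\beta G_0(v,\cdot)}$ with respect to $\nu$. Then*
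$$U_\nu(G)-U_\nu(G_0)\ge\beta\,\mathbb E_QX+c_\beta\mathrm{Var}_{\nu\otimes\nu}(X).$$

*(ii) Let $H^2=\int(\hat\pi-\pi)^2/(\hat\pi+\pi)$. Then $\mathbb EH^2\le4\iota_N$, $|U_{\hat\pi}(G)-U_\pi(G)|\le C_\beta H$, and*
$$\big|U_{\hat\pi}(G)-U_{\hat\pi}(G_0)-U_\pi(G)+U_\pi(G_0)\big|\le C_\beta H(\|X\|_\pi+H).$$

*Proof.* (i) Along $G_t=G_0+tX$, the first derivative at $0$ is $\beta\,\mathbb E_QX$. The second derivative is $\beta^2$ times the average variance of $X(v,\cdot)$ under a measure that dominates $e^{-2\beta}\nu$. It is therefore at least $\beta^2e^{-2\beta}\,\mathbb E_v\mathrm{Var}_{v'}X$. By symmetry and the Efron–Stein inequality, $\mathbb E_v\mathrm{Var}_{v'}X\ge\frac12\mathrm{Var}(X)$.

(ii) The function $(a-b)^2/(a+b)$ is convex. Jensen's inequality and the swaps of Section A.2 therefore give $\mathbb EH^2\le\mathbb E\|T^*\epsilon\|^2/N\le4\iota_N$.

Put $\bar\nu=\hat\pi+\pi$, $\psi=|\hat\pi-\pi|/\bar\nu$ and $\pi_s=\pi+s(\hat\pi-\pi)\le\bar\nu$. Then $\int\psi^2\bar\nu=H^2\le2$ and $\|\hat\pi-\pi\|_1\le\sqrt2H$. The normalizer $Z(v)=\int e^{\beta G_t(v,\cdot)}\pi_s$ lies in $[e^{-\beta},e^\beta]$ and satisfies $|\partial_sZ|\le C_\beta H$. Hence $|\partial_sU_{\pi_s}(G_t)|\le C_\beta H$, which is the second claim.

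Next, differentiate $\partial_tU_{\pi_s}(G_t)=\beta\iint Xe^{\beta G_t}Z^{-1}\,d\pi_s\,d\pi_s$ in $s$:
$$|\partial_s\partial_tU_{\pi_s}(G_t)|\le C_\beta\iint|X|\big(\psi(v)+\psi(v')+H\big)\,d\bar\nu\,d\bar\nu\le C_\beta H\|X\|_{\bar\nu}.$$
Considering whether $\hat\pi\le3\pi$ shows that $\bar\nu\le4\pi+4\psi^2\bar\nu$. Since $|X|\le2$, we get $\|X\|_{\bar\nu}\le C(\|X\|_\pi+H)$. Integrate over $s,t\in[0,1]$. ∎

### A.4 Proof of Proposition 3.1

Assign the $m$ coordinate vectors to the training samples as evenly as possible. Map each view to the vector of its most likely source. The decoded source is wrong with probability $1-\int\hat\pi\max_ip_i\le1-\hat\iota$.

This encoder has $\hat{\mathcal A}\le2(1-\hat\iota)$. Two independent training views receive the same vector with probability at most $1/m+1/N+2(1-\hat\iota)$. Put $u=1-\hat\iota+1/m+1/N+\xi$. By Jensen's inequality and comparison with this encoder, every $\xi$-minimizer satisfies $\hat{\mathcal L}(f)\le-\beta+C_\beta u$.

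Apply Lemma A.3(i) with $G_0=0$ and $\nu=\hat\pi$. The mean of $G_f$ lies in $[0,1]$, so it dominates its own square. Hence $\hat{\mathcal L}(f)\ge-\beta+c_\beta\|G_f\|_{\hat\pi}^2$. For $\Sigma=\int\hat\pi ff^\top$, we conclude that $\|\Sigma\|_F^2=\|G_f\|^2_{\hat\pi}\le C_\beta u$.

The cross-entropy at $v$ is at least $\log K-2\max_k|\theta_k^\top f(v)|$. The mean of this maximum is at most $B\sqrt{K\|\Sigma\|_F}$, which proves the claim. ∎

### A.5 Proof of Theorem 4.2

Let $\mathrm{gen}$ denote the expected supremum. Theorem 4.1 and Lemma A.3(ii) give
$$\mathrm{gen}\le\beta\eta+\beta C_\eta\iota_N+C_\beta\sqrt{\iota_N}$$
for every $\eta$. This proves sufficiency.

For necessity, draw a second sample $x_{N+1},\dots,x_{2N}$ and mark its quantities with a prime. Let $k=\sum_{i\le2N}k_i$ and $W_{ij}=\int k_ik_j/k$. This matrix is symmetric and stochastic. For $0\le t\le1/2$, define
$$f=(k_j/k)_{j\le N},\qquad f_t=\big(\sqrt t\,f,\ \sqrt{1-t\|f\|^2}\big).$$
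Then $1-G_{f_t}=\frac t2\|f(v)-f(v')\|^2+O(t^2)$ uniformly. It follows that $\hat{\mathcal L}(f_t)=-\beta t\,\mathcal B+O_\beta(t^2)$, where $\mathcal B$ is the variance of $\bar f(x_i)$ over $i\le N$. The same expansion holds for the second sample.

We have $\bar f(x_i)=(W_{ij})_{j\le N}$, and each coordinate of its mean over $i\le N$ is at most $1/N$. By exchangeability,
$$\mathbb E(\mathcal B-\mathcal B')\ge\mathbb EW_{11}^2+(N-1)\mathbb EW_{12}^2-N\,\mathbb EW_{12}^2-\frac1N\ge\iota_{2N}^2-\frac2N .$$
The last step uses $\mathbb EW_{11}=\iota_{2N}$ and $\mathbb EW_{12}\le1/N$. Proposition 5.1 gives $\iota_{2N}\ge\iota_N/40$. Therefore
$$2\,\mathrm{gen}\ge\mathbb E\big[\hat{\mathcal L}'(f_t)-\hat{\mathcal L}(f_t)\big]\ge\beta t\big(\iota_N^2/1600-2/N\big)-C_\beta t^2 .$$
If $\iota_N$ is bounded away from zero along a subsequence, a small fixed $t$ shows that $\mathrm{gen}$ is too. ∎

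### A.6 Proof of Theorem 4.4

Part (a) is Theorem 4.1 with $\eta=1/2$, combined with Assumption 4.3.

For (b), let $f_0$ send each class to a vertex of a centered regular simplex. Its kernel $G_0$ equals $1$ within classes and $-1/(K-1)$ between classes. Also, $\mathbb E\hat{\mathcal A}(f_0)\le2\alpha$.

Let $f$ be a $\xi$-minimizer, and put $X=G_f-G_0$, $V=\mathrm{Var}(f\mid y)$ and $\mu=\mathbb Ef$. For $\nu=\pi$, the measure in Lemma A.3(i) is
$$Q(\cdot\mid v)=q\,\pi(\cdot\mid y(v))+(1-q)\pi,\qquad1-q\ge e^{-2\beta}.$$
Hence $\mathbb E_QX=-qV+(1-q)\|\mu\|^2$. Since $\mathbb E_{\pi\otimes\pi}X=\|\mu\|^2\in[0,1]$, the lemma gives
$$U_\pi(G_f)-U_\pi(G_0)\ge-\beta qV+c_\beta\|X\|_\pi^2 .$$
Let $R$ be the supremum in Theorem 4.1, so that $\hat{\mathcal A}(f)\ge(1-\eta)\gamma V-R$. By Lemma A.3(ii),
$$\xi\ge\hat{\mathcal L}(f)-\hat{\mathcal L}(f_0)\ge\beta\big((1-\eta)\gamma-q\big)V+c_\beta\|X\|_\pi^2-\beta R-\beta\hat{\mathcal A}(f_0)-C_\beta H(\|X\|_\pi+H).$$
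We have $(1-\eta)\gamma-q\ge\eta\gamma$. Young's inequality then yields
$$\gamma V+\|X\|_\pi^2\le C_{\beta,\eta}\big(\xi+R+\hat{\mathcal A}(f_0)+H^2\big).$$
The right side does not depend on $f$, and its mean is at most $C_{\beta,\eta}(\xi+\iota_N+\alpha)$.

Finally, $f(v)^\top\mu_k$ differs from the simplex score by $\mathbb E[X(v,v')\mid y(v')=k]$. The simplex scores have margin at least $1$. If $v$ is misclassified, one of these differences has absolute value at least $1/2$, so $\mathbb E_{v'}X(v,v')^2\ge1/(4K)$. Thus $\mathrm{err}(f)\le4K\|X\|_\pi^2$. ∎

### A.7 Proof of Theorem 4.5

We first show that a function on a random half of a graph extends to the whole graph with comparable energy.

**Lemma A.4 (Extension).** *Let $W$ be a symmetric stochastic $n\times n$ matrix, and put $h=\|W\|_F^2\ge1$. Let $\epsilon_i$ be independent signs and let $S=\{i:\epsilon_i=1\}$. Define*
$$\mathcal E(b)=\tfrac12\sum_{i,j}W_{ij}(b_i-b_j)^2,\qquad(\tilde Wa)_i=2\sum_{j\in S}W_{ij}a_j .$$
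*Let $\mathcal E_S$ and $\|\cdot\|_S$ restrict all sums to $S$. There is $R\ge0$ with $\mathbb ER\le Ch$ such that every $a\in[-1,1]^S$ satisfies*
$$\mathcal E(\tilde Wa)+\|\tilde Wa-a\|_S^2\le C\big(\mathcal E_S(a)+R\big).$$

*Proof.* Set $\delta=10^{-3}$. Let $\Pi$ project onto the eigenvectors of $W$ with $|\lambda|>\delta$, and put $\Pi^\perp=I-\Pi$. The rank of $\Pi$ is at most $h/\delta^2$. Fix $\rho^2\ge C_0h$ with $C_0$ large, and let
$$\mathcal K=\{b\in[-2,2]^n:\mathcal E(b)\le\rho^2\}.$$
Since $\mathcal E(b)=\langle b,(I-W)b\rangle$, we have $\|\Pi^\perp b\|\le2\rho$ on $\mathcal K$. We also use $\mathcal E(b)\le2\|b\|^2$.

**Step 1: approximate fixed points of $\tilde W$ are nearly low-dimensional.** The seminorm $F(b)=\|\Pi^\perp W(\epsilon\circ b)\|$ is at most $\delta\|b\|$. Apply Lemma A.1 with parameter $1/2$. The remainders have norm at most $5\rho$, so
$$\sup_{\mathcal K}F\le2\max_{\mathcal N}F+10\delta\rho,\qquad|\mathcal N|\le6^{h/\delta^2}.$$
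For a fixed point of $\mathcal N$, we have $\mathbb EF^2\le4h$, and (1) applies with $L=2\delta$. Thus $\mathbb P(F>\delta\rho)\le4e^{-\rho^2/128}$. A union bound gives $\sup_{\mathcal K}F\le12\delta\rho$, except with probability $Ce^{-c\rho^2}$.

Since $\tilde Wb=Wb+W(\epsilon\circ b)$, every $b\in\mathcal K$ with $\|b-\tilde Wb\|\le\delta\rho$ then satisfies
$$\|\Pi^\perp b\|\le\delta\rho+2\delta\rho+12\delta\rho=15\delta\rho .$$

**Step 2: nearly low-dimensional vectors keep their energy.** Consider the deterministic set
$$\mathcal K'=\{b\in\mathcal K:\mathcal E(b)=\rho^2,\ \|\Pi^\perp b\|\le15\delta\rho\}.$$
Its projection lies in the ball of radius $\rho$ for the seminorm $\sqrt{\mathcal E}$. Cover the projection at radius $\delta\rho$ by its own points, and take preimages. This gives $\mathcal N'\subset\mathcal K'$, of size at most $(3/\delta)^{h/\delta^2}$, which covers $\mathcal K'$ at radius $(1+30\sqrt2)\delta\rho\le44\delta\rho$.

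Fix $b\in\mathcal N'$. The weights $W_{ij}(b_i-b_j)^2$ have row sums at most $16$, and some bipartition has crossing weight at least $\rho^2/2$. Reveal $S$ on one side and then on the other. At each stage, the surviving crossing weight is a sum of independent variables in $[0,16]$, with mean half the previous weight. By the Chernoff bound, each stage keeps at least a quarter, except with probability $e^{-c\rho^2}$. Hence $\mathcal E_S(b)\ge\rho^2/32$.

Take a union bound over $\mathcal N'$ and use $\mathcal E_S\le\mathcal E$. Except with probability $Ce^{-c\rho^2}$, every $b\in\mathcal K'$ satisfies
$$\sqrt{\mathcal E_S(b)}\ge\rho/\sqrt{32}-44\delta\rho\ge\rho/8 .$$

**Step 3: conclusion.** On both events, each $b\in\mathcal K$ with $\mathcal E(b)=\rho^2$ has $\|b-\tilde Wb\|>\delta\rho$ or $\mathcal E_S(b)\ge\rho^2/64$. Rescale vectors of larger energy, and integrate the tail over $\rho^2\ge C_0h$. We obtain $R_0\ge0$ with $\mathbb ER_0\le Ch$ such that
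$$\mathcal E(b)\le\delta^{-2}\|b-\tilde Wb\|^2+64\,\mathcal E_S(b)+R_0\qquad\text{for all }b\in[-2,2]^n.\tag{4}$$
Now let $b=\tilde Wa$ and $\zeta=W\epsilon$, so that $\mathbb E\|\zeta\|^2=h$. For $i\in S$,
$$b_i-a_i=2\sum_{j\in S}W_{ij}(a_j-a_i)+\zeta_ia_i .$$
By Cauchy–Schwarz, $\|b-a\|_S^2\le16\,\mathcal E_S(a)+2\|\zeta\|^2$. Moreover,
$$\|b-\tilde Wb\|=\|\tilde W(a-b)\|\le2\|a-b\|_S,\qquad\mathcal E_S(b)\le2\mathcal E_S(a)+4\|a-b\|_S^2 .$$
Insert these bounds in (4), and take $R=R_0+\|\zeta\|^2$. ∎

*Proof of the theorem.* By (2) with $\eta=1/2$, it suffices to treat $a\in[-1,1]^n$. Let $\chi=\mathbb Ew^2\ge1$.

**Step 1: correcting the degrees.** Put $W^0_{ij}=w(x_i,x_j)/n$ for $i\ne j$ and $W^0_{ii}=0$. Write $\mathcal E^0$ for its energy and $d=W^0\mathbf 1$ for its degrees. Then $\mathbb E\|W^0\|_F^2\le\chi$ and $\mathbb E\|d-\mathbf 1\|^2\le2\chi$.

For $i\ne j$, set $W_{ij}=W^0_{ij}/\max(1,d_i,d_j)$, and add a nonnegative diagonal to make $W$ stochastic. The weight removed from row $i$ is at most $|d_i-1|+\sum_jW_{ij}|d_j-1|$. So the vector of removed weights has norm at most $2\|d-\mathbf 1\|$, and the added diagonal has norm at most $3\|d-\mathbf 1\|$. In particular, $\mathbb E\|W\|_F^2\le C\chi$.

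Apply Lemma A.4 with $S$ independent of the sample. For $a\in[-1,1]^S$, let $b_i$ be $2\sum_{j\in S}W^0_{ij}a_j$ clipped to $[-2,2]$. Then $\|b-\tilde Wa\|\le10\|d-\mathbf 1\|$.

Edges whose endpoints both have degree at most $2$ satisfy $W^0_{ij}\le2W_{ij}$. The remaining edges have total weight at most $\sum_{d_i>2}d_i\le2\|d-\mathbf 1\|^2$. After adding $\|d-\mathbf 1\|^2$ to $R$, we therefore have
$$\mathcal E^0(b)+\|b-a\|_S^2\le C\big(\mathcal E^0_S(a)+R\big),\qquad\mathbb ER\le C\chi.\tag{5}$$

**Step 2: passing to the other half.** Let $g(x)$ be $\frac2n\sum_{j\in S}w(x,x_j)a_j$ clipped to $[-2,2]$, and let $\bar g=\int g\,dP$. For $j\notin S$, we have $b_j=g(x_j)$.

All but at most $4\|\zeta\|^2$ indices $i$ satisfy $\sum_{j\notin S}W_{ij}=(1-\zeta_i)/2\ge1/4$. For these indices,
$$(b_i-\bar g)^2\le8\sum_{j\notin S}W_{ij}\big[(b_i-b_j)^2+(b_j-\bar g)^2\big].$$
Each other index contributes at most $16$. Summing over $i$ and using (5) gives
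$$\sum_{i\in S}(a_i-\bar g)^2\le C\Big(\sum_{j\notin S}\big(g(x_j)-\bar g\big)^2+\mathcal E^0_S(a)+R\Big).\tag{6}$$

**Step 3: using the population gap.** Condition on $S$ and $(x_i)_{i\in S}$. Let $n'=n-|S|$, and let $\bar R$ be the conditional mean of $R$. For each $a$, the function $g$ is now fixed, and the remaining samples are i.i.d. Taking conditional means in (5), and keeping only edges outside $S$, gives
$$\frac{n'(n'-1)}n\,\gamma\,\mathrm{Var}(g)\le C\big(\mathcal E^0_S(a)+\bar R\big).$$
The sum on the right of (6) has conditional mean $n'\,\mathrm{Var}(g)$. If $n'-1\ge n/4$, we conclude that, for all $a$,
$$\gamma\min_z\sum_{i\in S}(a_i-z)^2\le C\big(\mathcal E^0_S(a)+\bar R\big).$$
The event $n'-1<n/4$ has probability at most $16/n$. Adding $n$ to $\bar R$ on that event makes the inequality hold always, and keeps $\mathbb E\bar R\le C\chi$.

Finally, fix the whole sample and any $a\in[-1,1]^n$. The minimum above is at least $\frac1{2n}\sum_{i,j\in S}(a_i-a_j)^2$, and $\mathcal E^0_S(a)\le n\hat E(a)$. Averaging over $S$ gives
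$$\gamma n\hat V(a)/4\le C\big(n\hat E(a)+\mathbb E_S\bar R\big).$$
The last term does not depend on $a$, and its mean is at most $C\chi=Cn/D$. ∎

### A.8 Proof of Theorem 4.6

Put $J=\lfloor N\min(\iota/4,2\gamma)\rfloor\ge1$ and $\theta=1/(16\gamma N)$. Then $c\min(1,\iota/\gamma)\le J\theta\le1/8$.

The views are two *hubs*, one per class, and $J$ pairs of *islands*. The two islands in a pair have opposite labels, and the $2^J$ choices of labels form the family. Each island $u$ has two natural samples:

- a *plain* sample of mass $\theta-1/(8N)\ge\theta/2$, whose only view is $u$;
- a *bridge* of mass $1/(4N)$, whose view is $u$ or the hub of class $y(u)$, with equal probability.

The remaining mass is at least $1/2$. Split it equally between two samples, each having one hub as its only view. Then $\pi(u)=\theta$ and
$$\mathcal A(f)=\gamma\sum_u\theta\,\|f(u)-f(\mathrm{hub}_{y(u)})\|^2\ge\gamma\,\mathrm{Var}(f\mid y).$$
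Each view contributes at most $1$ to $N\hat\iota$, so $\hat\iota\le(2J+2)/N\le\iota$.

(a) Let $f=-1$ on islands whose bridge was not sampled, and $f=1$ elsewhere. Then $\hat{\mathcal A}(f)=0$. Each bridge is missed with probability at least $3/4$. The fraction $z$ of a class on which $f=-1$ is at most $1/4$ and has mean at least $3J\theta/2$. The variance in that class is $4z(1-z)\ge3z$.

(b) Within one class, the canonical operator has gap at least $\gamma$, rank at most $J+1$, and eigenvalues in $[0,1]$. Thus $D\ge N/(J+1)\ge1/\iota$. Take $a_i=\bar f(x_i)$ with $f$ as in (a), so that $\hat E(a)=0$.

Conditioning on the class doubles all masses. With probability at least $J\theta\cdot\frac12\cdot\frac12$, the sample $x_1$ is plain, $x_2$ is the hub sample, and the bridge of $x_1$ is missed. Hence $\mathbb E\hat V(a)\ge cJ\theta$.

(c) Choose the problem uniformly from the family. For each pair, with probability at least $1-\frac12-\frac18$, the learner sees neither a bridge nor a labeled view of that pair. On this event, the labels of the pair are independent of the data. The average error is therefore at least $\frac38J\theta$. ∎

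### A.9 Proof of Proposition 5.1

**Variance.** Put $k=\sum_jk_j$, $z=\sum_jk_j^2$ and $Z=N\hat\iota=\int z/k$. A subscript $-i$ omits sample $i$. Pointwise,
$$\delta_i:=\frac zk-\frac{z_{-i}}{k_{-i}}=\frac{k_i}k\Big(k_i-\frac{z_{-i}}{k_{-i}}\Big).$$
Thus $|\delta_i|\le k_i$, and so $|Z-Z_{-i}|\le1$.

We also have $z_{-i}/k_{-i}\le2z/k$. This is immediate if $k_i\le k/2$. Otherwise, $z_{-i}/k_{-i}\le k/2\le2k_i^2/k$. Consequently $\sum_i|\delta_i|\le3z/k$ and $\sum_i(Z-Z_{-i})^2\le3Z$. The Efron–Stein inequality gives $\mathrm{Var}(Z)\le3\,\mathbb EZ$.

**Lower bound.** We use Jensen's inequality as in Yassaee et al. (2013). Draw $v\sim k_1$ and put $\ell_j=k_j(v)/\pi(v)$. Given $(x_1,v)$, each $\ell_j$ with $j>1$ has mean one. Hence
$$\iota_N=\mathbb E\frac{\ell_1}{\sum_j\ell_j}\ge\mathbb E\frac{\ell}{\ell+N-1}\ge\tfrac12\,\mathbb E\min(1,\ell/N).$$

**Upper bound.** Now fix $v$, so that all the $\ell_j$ are i.i.d. with mean one. Put $\Lambda=\sum_j\ell_j$ and $u=\mathbb E\,\ell_1\min(1,\ell_1/N)$. The variable $\ell_j\mathbf 1\{\ell_j\le N\}$ has mean at least $1-u$ and second moment at most $Nu$. So $\mathbb P(\Lambda<N/2)\le16u$, by Chebyshev's inequality if $u\le1/4$ and trivially otherwise.

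If $\Lambda<N/2$, then $\sum_j\ell_j^2/(N\Lambda)\le1/2$. Otherwise, $\ell_j^2/\Lambda\le2\ell_j\min(1,\ell_j/N)$. Therefore $\mathbb E\sum_j\ell_j^2/(N\Lambda)\le10u$. Integrating against $\pi(v)$ completes the proof. ∎

### A.10 Proof of Theorem 5.2

Let $s(r)$ be the normalized measure of a cap of radius $r<\pi/2$. The angle from its center has density proportional to $\sin^{d-1}$ on $[0,r]$. Thus $s(r)=(\sin r)^{d+o(d)}$, and the angle of a uniform point in the cap converges to $r$.

Let $t$ be the cosine of that angle. By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, cap averaging acts on harmonics of degree $l$ with eigenvalue
$$\lambda_l=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Y\big)^l,$$
where $Y$ is an independent coordinate of a uniform point on $\mathbb S^{d-1}$. The quantity in parentheses has modulus at most one. Hence, uniformly in $l\ge1$,
$$\lambda_l^2\le\mathbb Et^2+1/d=\cos^2r+o(1).\tag{7}$$
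Assumption 4.3 therefore holds with $\alpha=0$ and $\gamma\ge\sin^2r-o(1)$.

With $p=s(r)/K$, the number of other training caps containing a training view is binomial with parameters $N-1$ and $p$. The posterior is uniform over the caps containing the view, so
$$\iota_N=\frac{1-(1-p)^N}{Np}.$$
This tends to one for $r<r_*$ and to zero for $r>r_*$.

(a) The expected degree is at most $Ns(2r)$, which tends to zero.

(b) Condition on the class sizes, which are $(1+o(1))N/K$ with high probability. Choose $r'$ with $r_*<r'<\min(2r,\pi/2)$, and apply Theorem 4.5 to $w=\mathbf 1\{\text{angle}<r'\}/s(r')$. By (7), its gap is at least $1-\cos r'-o(1)$. Also $D\to\infty$. This gives the large component.

If $r>\pi/4$, each sample is adjacent to a random member of its class with probability $1-o(1)$. Chernoff and union bounds show that every sample is adjacent to at least two thirds of its class. Any two samples of a class then have a common neighbor.

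The statement about probes follows from Proposition 3.1, since $\hat\iota\to1$ in probability.

(c) We have $\sin^2r>q$ and $\iota_N\to0$, so Theorem 4.4(b) applies with a fixed $\eta>0$. ∎
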